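\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\up}{{\uparrow}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\CP}{\mathrm{CP}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\flux}{flux}
\DeclareMathOperator{\pos}{pos}
\DeclareMathOperator{\key}{key}
\DeclareMathOperator{\lo}{lo}
\DeclareMathOperator{\hi}{hi}

\title{The Price of Ahead-of-Time Scheduling:\\
Near-Optimal Worst-Case Slowdown on Any Number of Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ahead-of-time execution engines fix the streams, launch order and
synchronizations of a computation graph once, and then replay them. If the graph
has width $k$, then $k$ streams suffice to finish in critical path time,
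whatever the operator durations are. We ask what a fixed schedule can guarantee
with $p<k$ streams, in a model where streams act as identical processors and
synchronizations take no time. A worst-case slowdown of $k/p$ is unavoidable,
even for a run-time scheduler. We prove that fixed schedules nearly attain this
bound on every graph. Given a graph with $n$ operators, a deterministic
polynomial-time algorithm that never sees the durations finds one $p$-stream
schedule that, for all durations, finishes within $\Gamma k/p$ times the critical
path time, where $\Gamma=k^{o(1)}\log n$. It follows that the best competitive
ratio of a deterministic fixed schedule against the optimal $p$-processor
schedule is $\min\{p,k/p\}$, up to the factor $\Gamma$, on every graph. The
logarithmic dependence on $n$ cannot be removed. The proof rests on a new
decomposition theorem: every partial order of width $k$ can be cut into a
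sequence of tiles of width at most $p$ so that each antichain meets at most
$\Gamma k/p$ tiles.
\end{abstract}

\section{Introduction}

Nimble, the execution engine of Kwon, Yu, Jeong and Chun~\cite{nimble}, removes
the cost of scheduling GPU tasks by doing the scheduling ahead of time (AoT). It
assigns the operators of a neural network to GPU streams, inserts
synchronizations, and replays the resulting schedule on every input. A replayed
schedule cannot react to a slow operator. Nimble avoids the need to react by
requiring \emph{maximum logical concurrency}: independent operators never share
a stream. Given enough hardware, such a schedule finishes in critical path time
for all operator durations.

This guarantee needs at least $k$ streams, where $k$ is the \emph{width} of the
graph, the largest number of pairwise independent operators. A device can overlap
only a limited number of kernels. Once the number $p$ of usable streams falls
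below $k$, the schedule has to impose orderings that the graph does not require.
Each of them may be harmless alone, but they combine with the true dependencies
into long paths. Natural schedules can be $k$ times slower than the critical path
even when $p=k/2$.

A run-time scheduler has no such problem. Greedy list scheduling~\cite{graham}
always finishes within $k/p+1$ times the critical path time, and no scheduler can
guarantee less than $k/p$. The question is whether a schedule that is frozen
before any duration is known can come close to this. We are not aware of an
earlier $o(k)$ guarantee for general graphs, even for $p=k/2$ and graphs of size
polynomial in $k$.

We show that it can. We treat streams as identical processors and
synchronizations as instantaneous. For every graph with $n$ operators and width
$k$, and every $p<k$, we construct in polynomial time one $p$-stream schedule
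whose running time, for all durations, is at most
\[
  \Gamma\cdot\frac{k}{p}\cdot(\text{critical path time}),
  \qquad \Gamma=k^{o(1)}\log n
\]
(Theorem~\ref{thm:main}). For $p=\lceil k/2\rceil$ the slowdown is
$O(\log k\log n)$. The lower bound $k/p$ holds for each individual graph, so the
schedule is within a factor $\Gamma$ of the best one for the given graph.

The schedule comes from a structure theorem for partial orders. We cut the graph
into \emph{tiles} of width at most $p$ that run one after another, so that every
set of pairwise independent operators meets at most $\Gamma k/p$ tiles. For
stencil computations, tilings of this kind come from geometry. Here the width is
the only thing we know about the graph.

The theorem also determines the price of scheduling ahead of time. Compare a
deterministic fixed schedule with the best $p$-processor schedule for the actual
durations. On every graph, the best achievable worst-case ratio is
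$\min\{p,k/p\}$ up to the factor $\Gamma$ (Theorem~\ref{thm:price}). Two further
results mark the limits. On certain graphs of size exponential in $k$, halving
the number of streams forces slowdown $\Omega(\log n)$, so the dependence on $n$
is real (Theorem~\ref{thm:tree}). Finally, slowdown $\alpha$ can be achieved with
$\Gamma nk/\alpha$ synchronizations, while for $k\ge12\alpha^2$ and $n\ge k^3$
some graphs require $\Omega(nk/(\alpha^2\log n))-n$ of them
(Theorem~\ref{thm:sync}).

\section{Background}
\label{sec:back}

\paragraph{Computation Graphs}
A computation graph is a finite DAG $G=(V,E)$ with $n=|V|$ operators. We write
$x\prec y$ if $x\ne y$ and $G$ has a path from $x$ to $y$. A \emph{chain} is a
set of pairwise comparable operators, and an \emph{antichain} is a set of
pairwise incomparable ones. The width $k$ is the largest size of an antichain.
Dilworth's theorem~\cite{dilworth} states that a finite partial order of width
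$k$ can be partitioned into $k$ chains.

\paragraph{Fixed Schedules}
A \emph{$p$-stream schedule} $H$ assigns each operator to one of $p$ streams,
orders the operators on each stream, and specifies a set of synchronizations. A
synchronization $(u,v)$ makes $v$ wait for an operator $u$ on another stream. As
with CUDA events, $(u,v)$ need not be an edge of $G$. The stream orders and the
synchronizations must generate a partial order $\prec_H$ that contains $\prec$.

\paragraph{Slowdown}
Let $w:V\to\mathbb{R}_{\ge0}$ be the durations, not all zero. Each operator
starts as soon as its $\prec_H$-predecessors have finished, and operators on
different streams do not slow each other down. The running time $T_H(w)$ is then
the largest weight of a chain of $\prec_H$. The critical path time $\CP(w)$ is
the largest weight of a chain of $\prec$. The \emph{slowdown} of $H$ is
\[
  \sup_w\; T_H(w)/\CP(w).
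\]
Slowdown $1$ means that $H$ orders no two independent operators, which is the
case that Nimble treats.

\section{Motivation}
\label{sec:motiv}

\paragraph{Good Schedules for Nominal Durations Can Serialize Everything}
Consider the \emph{ladder} with operators $a_i,x_i,b_i$ for $1\le i\le k$ and edges
\[
  a_i\to x_i\to b_i,\qquad a_i\to a_{i+1},\qquad b_i\to b_{i+1}.
\]
Its width is $k$, and the $x_i$ form an antichain. With unit durations, an
optimal run uses one stream for the $a_i$, one for the $x_i$ and one for the
$b_i$. If this run is replayed when the $x_i$ dominate the running time, it is
$k$ times slower than the critical path. Executing the graph in the fewest
possible stages, with barriers in between, is no better. Every operator lies on a
longest path, so the $x_i$ fall into $k$ different stages, however many streams
are available.

\paragraph{All Antichains Must Be Protected at Once}
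The ladder has a good schedule: run all $a_i$, then the $x_i$ in groups of $p$,
then all $b_i$. This schedule is built around one antichain. A general graph can
contain a great many overlapping ladders, and gathering the antichain of one may
scatter the antichain of another. We need a single schedule that keeps every
antichain together reasonably well.

\section{Algorithm Design}
\label{sec:design}

Fix a partition of $V$ into $k$ chains, which we call \emph{lanes}. For
$X\subseteq V$, let $\nu(X)$ be the number of lanes that meet $X$. For $x\in X$,
let
\[
  \up_X x=\{y\in X: y\succeq x\},\qquad \dn_X x=\{y\in X:y\preceq x\}.
\]
A set $U\subseteq X$ is an \emph{up-set} of $X$ if it contains $\up_Xx$ for all
$x\in U$. For $S\subseteq V$, let $\up S=\bigcup_{x\in S}\up_Vx$. We write $\log$
for the binary logarithm and put
\[
  \ell=1+\ln k,\qquad \Lambda=1+\log n,\qquad
  \Gamma=1152\,\ell\,\Lambda\cdot2^{5\sqrt{\log k\,\log(24\ell)}}.
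\]

\subsection{Tiled Schedules}

A \emph{tiling} of $X$ is a partition of $X$ into a sequence of sets, called
tiles, such that whenever $x\prec y$, the tile of $x$ is not later than the tile
of $y$. Replacing each tile by a tiling of that tile gives another tiling. A
\emph{$q$-tiling} is a tiling in which every tile meets at most $q$ lanes. The
\emph{crossing number} of a tiling is the largest number of tiles met by an
antichain.

A $p$-tiling defines a $p$-stream schedule. The tiles run one after another.
Within a tile, each lane has its own stream, and only the true dependencies are
enforced. Thus every tile runs with maximum logical concurrency.

\subsection{Tiling Algorithm}

\paragraph{Goal of the Algorithm}
We want a $p$-tiling with crossing number close to $k/p$. The algorithm works in
$r$ rounds, each of which divides the number of lanes per tile by an integer
$\beta$. Ideally a round would multiply the number of tiles met by an antichain
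by only $\beta$. We first show how to lose about $\beta^4$ in any one tile. We
then show that an antichain can suffer this loss in only a few tiles, and loses
about $\beta$ in the others.

The second part uses the following quantity. For sets $U$ and $X$, let
$\flux(U,X)$ be the number of lanes that meet both $X\cap U$ and $X\setminus U$.
If $U\cap X$ is an up-set of $X$ and $(X_1,\dots,X_m)$ is a tiling of $X$, then
\begin{equation}
  \label{eq:flux}
  \sum_i\flux(U,X_i)\le\flux(U,X)\le k .
\end{equation}
Indeed, once a lane has an element of $U$ in some tile, all its elements in later
tiles lie in $U$. So each lane is counted for at most one tile.

\begin{algorithm}[t]
\caption{Tiling a computation graph.}
\label{alg:tiling}
\small
\begin{itemize}[leftmargin=42pt,rightmargin=20pt,itemsep=1pt]
\item[\textbf{Input}] A DAG $G$ of width $k$, and integers $1\le p<k$ and $r\ge1$.
\item[\textbf{Output}] A $p$-tiling of $V$.
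\end{itemize}
\begin{enumerate}[label=\textbf{Step \arabic*},leftmargin=42pt,rightmargin=20pt,itemsep=1pt]
\item Partition $V$ into $k$ lanes. Put $\beta=\lceil(k/p)^{1/r}\rceil$ and
  $q_j=p\beta^{r-j}$. Start with the single tile $V$. For $j=1,\dots,r$, apply
  Steps 2--6 with $q=q_j$ to every current tile $X$ with $\nu(X)>q$.
\item Split $X$ along cheap cuts until no part has one.
\item Split each part $Y$ into $(Y^-,Y^0,Y^+)$.
\item For each set $Z=Y^0$, find a stable order and compute the keys of its
  operators.
\item Split $Z$ by increasing key. Split the class of key $c$ into the operators
  at positions less than $c$, followed by the others.
\item Replace each of the resulting shallow sets, including $Y^-$ and $Y^+$, by
  the $q$-tiling of Lemma~\ref{lem:shallow}.
\end{enumerate}
\end{algorithm}

\paragraph{Algorithm Description}
The procedure is given in Algorithm~\ref{alg:tiling}. Empty sets are discarded
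throughout.

At Steps 2 and 3, an operator $x\in Y$ is \emph{deep} in $Y$ if
$\nu(\dn_Yx)>q$ and $\nu(\up_Yx)>q$. A \emph{cheap cut} of $Y$ is an up-set $U$
of $Y$ such that $\flux(U,Y)\le q/2$ and some minimal element of $U$ is deep in
$Y$. Splitting along it replaces $Y$ by $(Y\setminus U,\,U)$. The set $Y^-$
consists of the operators with $\nu(\dn_Yx)\le q$, the set $Y^0$ of the deep
operators, and $Y^+$ of the rest.

At Step 4, consider a topological order of $Z$, with positions
$\pos(x)\in\{1,\dots,N\}$ where $N=|Z|$. Restrict the order to two lanes. A
\emph{switch} is a pair of neighbors in the restricted order that belong to
different lanes. Let $\Psi$ be the total number of switches over all unordered
pairs of lanes. To \emph{postpone} an up-set $U$ of $Z$ is to move it to the end,
keeping the order within $U$ and within $Z\setminus U$. The result is again a
topological order. The order is \emph{stable} if there is no $x\in Z$ for which
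postponing $\up_Zx$ decreases $\Psi$.

Identify the operators of $Z$ with their positions. The \emph{window} of $x$ is
the integer interval $[\lo(x),\hi(x)]$, where
\begin{align*}
  \lo(x)&=\min\{i\ge1:\ \nu(\dn_Zx\cap[i,N])\le q\},\\
  \hi(x)&=\max\{i\le N:\ \nu(\up_Zx\cap[1,i])\le q\}.
\end{align*}
It contains $\pos(x)$. We define $\key(x)$ as the integer in the window that is
divisible by the highest power of $2$. It is unique, since between two odd
multiples of $2^j$ lies a multiple of $2^{j+1}$.

At Step 6, a set $A$ is \emph{shallow} if $\nu(\dn_Ax)\le q$ for all $x\in A$, or
if $\nu(\up_Ax)\le q$ for all $x\in A$. Lemma~\ref{lem:shallow} shows that a
shallow set has a $q$-tiling with few tiles in total.

The analysis consists of the following theorems. The first three are proved in
Appendix~\ref{sec:proofs}. In Theorems~\ref{thm:coarse} and~\ref{thm:refine},
$q\ge1$ and $\beta\ge2$ are integers.

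\begin{theorem}
\label{thm:schedule}
The slowdown of a schedule $H$ equals the largest size of a set that is an
antichain of $\prec$ and a chain of $\prec_H$. A $p$-tiling of $V$ with crossing
number $c$ gives a $p$-stream schedule with slowdown at most $c$ and at most
$n(p-1)$ synchronizations.
\end{theorem}

\begin{theorem}
\label{thm:coarse}
If $\nu(Z)\le\beta q$, then Steps 4--6 give a $q$-tiling of $Z$ with crossing
number at most $12\ell\Lambda\beta^4$.
\end{theorem}

\begin{theorem}
\label{thm:refine}
If $q<\nu(X)\le\beta q$, then Steps 2--6 give a $q$-tiling of $X$ in which every
antichain $S\subseteq V$ meets at most
\[
  12\ell\beta+24\ell\Lambda\beta^4\cdot\frac{\flux(\up S,X)}{q}
\]
tiles.
\end{theorem}

\begin{theorem}[Main theorem]
\label{thm:main}
Let $G$ have $n$ operators and width $k$, and let $1\le p<k$. For every integer
$r\ge1$, Algorithm~\ref{alg:tiling} returns a $p$-tiling with crossing number at
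most
\[
  48\,\Lambda\,(24\ell)^r\,(k/p)^{1+4/r}.
\]
In particular, a deterministic polynomial-time algorithm finds a $p$-tiling with
crossing number at most $\Gamma k/p$, and a $p$-stream schedule $H$ with at most
$n(p-1)$ synchronizations such that
\[
  T_H(w)\le\Gamma\cdot\frac kp\cdot\CP(w)\qquad\text{for all durations }w .
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $\beta\ge2$, $q_0\ge k$ and $q_r=p$. By Theorem~\ref{thm:refine} and
induction, round $j$ ends with a $q_j$-tiling of $V$.

Fix an antichain $S$, and let $N_j$ be the number of tiles that it meets after
round $j$. Then $N_0\le1$. Sum the bound of Theorem~\ref{thm:refine} over the
$N_{j-1}$ tiles that $S$ meets before round $j$. The bound also holds for a tile
that the round leaves intact. By~\eqref{eq:flux} the fluxes add up to at most
$k$, and $k/q_j\le\beta^j$. Hence
\[
  N_j\le12\ell\beta\,N_{j-1}+24\ell\Lambda\beta^4\cdot\beta^j .
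\]
Dividing by $\beta^j$ and iterating gives
\[
  \frac{N_r}{\beta^r}\le(12\ell)^r+2\Lambda\beta^4\sum_{i=1}^r(12\ell)^i
  \le(12\ell)^r\Bigl(1+\frac{24}{11}\Lambda\beta^4\Bigr)
  \le3\Lambda\beta^4(12\ell)^r .
\]
Since $\beta\le2(k/p)^{1/r}$, the first claim follows.

Now take $r=\lceil\sqrt{\log k/\log(24\ell)}\,\rceil$ and write
$s=\sqrt{\log k\,\log(24\ell)}$. Then $(24\ell)^r\le24\ell\cdot2^s$ and
$(k/p)^{4/r}\le2^{4s}$, so the crossing number is at most $\Gamma k/p$.
Theorem~\ref{thm:schedule} gives the schedule, and Appendix~\ref{sec:time} gives
the running time.
\end{proof}

The choice $r=1$ gives slowdown $O((k/p)^5\log k\log n)$, which is
$O(\log k\log n)$ whenever $p$ is a constant fraction of $k$.

\section{Evaluation}
\label{sec:eval}

We evaluate the algorithm by comparing it with lower bounds. The proofs are in
Appendix~\ref{sec:lower}. The results are asymptotic, and we report no
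experiments. For the widths of at most $15$ measured in~\cite{nimble}, the bound
of Theorem~\ref{thm:main} is weaker than the trivial bound $k$.

\subsection{Comparison with Run-Time Scheduling}

Let $\OPT_p(w)$ be the least makespan of $G$ on $p$ identical processors when $w$
is known. Greedy run-time scheduling is within a factor $2$ of it~\cite{graham}.
The \emph{competitive ratio} of a fixed schedule $H$ is
$\sup_wT_H(w)/\OPT_p(w)$.

\begin{theorem}
\label{thm:price}
Let $G$ be any graph of width $k$, and let $1\le p<k$. Every $p$-stream schedule
has slowdown at least $k/p$ and competitive ratio at least $\min\{p,k/p\}$. The
schedule of Theorem~\ref{thm:main} has competitive ratio at most
$\min\{p,\Gamma k/p\}$.
\end{theorem}

Up to the factor $\Gamma$, the price of freezing the schedule therefore depends
on the graph only through its width. The expression $\min\{p,k/p\}$ peaks at
$p=\sqrt k$. Beyond that point it falls in inverse proportion to the number of
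streams.

\subsection{Impact of the Graph Size}

\begin{theorem}
\label{thm:tree}
For every $k$ there is a graph of width $k$ with $n=(3^k-1)/2$ operators on which
every $p$-stream schedule has slowdown at least $k-p+1$. If $k=6p$, then for
every probability distribution on $p$-stream schedules of this graph there are
durations $w$ with $\mathbb{E}\,T_H(w)\ge(p/6)\,\OPT_p(w)$.
\end{theorem}

For $p=\lceil k/2\rceil$ the first statement gives slowdown $\Omega(\log n)$,
while Theorem~\ref{thm:main} gives $O(\log k\log n)$. So no bound of the form
$k^{o(1)}\cdot k/p$ holds independently of $n$. By the second statement, choosing
the schedule at random does not recover the constant competitive ratio of
run-time scheduling.

\subsection{Number of Synchronizations}

Nimble's second goal is to use few synchronizations. The next theorem shows that
tolerating slowdown $\alpha$ saves a factor polynomial in $\alpha$, and in the
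worst case no more, up to the factors $\Gamma$ and $\log n$. The lower bound also
holds for schedules with \emph{relays}, which are extra operators of duration
zero that pass on synchronizations.

\begin{theorem}
\label{thm:sync}
Let $\alpha\ge1$ be an integer. Every graph with $n$ operators and width $k$ has a
schedule with slowdown at most $\alpha$ and at most $\Gamma nk/\alpha$
synchronizations. Conversely, there is an absolute constant $c>0$ such that, for
$k\ge12\alpha^2$ and $n\ge k^3$, some graph with at most $n$ operators and width
at most $k$ requires at least
\[
  \frac{c\,nk}{\alpha^2\log n}-n
\]
synchronizations in every schedule with slowdown at most $\alpha$, with any
number of streams and relays.
\end{theorem}

\section{Related Works}

Kwon et al.~\cite{nimble} solve the case of slowdown $1$. Among assignments with
maximum logical concurrency, they minimize the number of synchronizations placed
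on graph edges. Rammer~\cite{rammer} and IOS~\cite{ios} also plan inter-operator
parallelism before execution, guided by measured running times. Marchal et
al.~\cite{marchal} add edges to a task graph to enforce a memory limit, and
Lamprou et al.~\cite{lamprou} compute memory-aware schedules from estimated
durations and turn them into launch orders. Eppstein et al.~\cite{eppstein}
simplify a project graph while preserving its critical paths exactly for all
durations.

Adding precedence constraints to resolve resource conflicts before the durations
are known is a classical idea in project scheduling, where such schedules are
called earliest-start policies~\cite{igelmund}. Artigues et al.~\cite{artigues}
give exact and heuristic methods for minimizing their worst-case regret. The
closest work to ours in its objective is that of Salamon and
Galpin~\cite{salamon}, from whom we take the term slowdown. They require the
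extended order to be series-parallel, whereas we bound its width. They prove
lower bounds by finding an antichain that has become a chain, which is one
direction of the first statement of Theorem~\ref{thm:schedule}.

Several of our tools have known origins. Tiling is standard for loop
nests~\cite{irigoin}. Partitions with low crossing number come from geometric
range searching~\cite{matousek}, and counting crossings over a whole level of the
recursion resembles Chan's partition trees~\cite{chan}. The random labels in
Lemma~\ref{lem:shallow} are Cohen's least-element ranks~\cite{cohen}, and the
keys follow the placement rule of interval trees~\cite{edelsbrunner}. Durations
hidden along a random path of a tree appear in other scheduling lower
bounds~\cite{gupta}. The lower bound in Theorem~\ref{thm:sync} arranges ladders
along straight lines, as in lower bounds for distance preservers~\cite{ce}, and
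uses an incompressibility argument in the spirit of~\cite{ab}.

\section{Conclusion}

On every computation graph of width $k$, one fixed schedule on $p<k$ streams
matches the worst-case slowdown $k/p$ of run-time scheduling up to a factor
$k^{o(1)}\log n$. The schedule can be found in polynomial time from the graph
alone. Two gaps remain. We do not know whether $\Gamma$ can be made
polylogarithmic in $n$ for all $p$, and the exponent of $\alpha$ in
Theorem~\ref{thm:sync} is only located between $1$ and $2$.

\section*{Broader Impact}

This work is theoretical. It concerns the order in which operators run and does
not change what they compute. We foresee no specific societal risk.

\appendix

\section{Proofs on the Tiling Algorithm}
\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:schedule}}

\begin{proof}
Let $m$ be the largest size of a set that is an antichain of $\prec$ and a chain
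of $\prec_H$. Give duration $1$ to the members of such a set and $0$ to all other
operators. Then $\CP(w)=1$ and $T_H(w)=m$. Conversely, every chain of $\prec_H$
has width at most $m$ in $\prec$. By Dilworth's theorem it is a union of at most
$m$ chains of $\prec$, so its weight is at most $m\,\CP(w)$ for every $w$. Hence
the slowdown is $m$.

Given a $p$-tiling, define $x\prec_Hy$ if the tile of $x$ is earlier than the tile
of $y$, or if they share a tile and $x\prec y$. This is a partial order that
contains $\prec$. In each tile, assign the lanes to distinct streams. The
operators on any one stream then form a chain of $\prec_H$, and we launch them in
that order. Let each operator wait for its last $\prec_H$-predecessor on each
other stream, if it has one. This uses at most $n(p-1)$ synchronizations and
generates exactly $\prec_H$. A set that is an antichain of $\prec$ and a chain of
$\prec_H$ has at most one operator in each tile, so it has at most $c$ members.
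\end{proof}

\subsection{Proof of Theorem~\ref{thm:coarse}}

We need three lemmas. The first tiles shallow sets.

\begin{lemma}
\label{lem:shallow}
If $A$ is shallow and $z\ge\max\{\nu(A),q\}$, then $A$ has a $q$-tiling with at
most $3\ell z/q$ tiles.
\end{lemma}

\begin{proof}
By reversing the order if necessary, assume that $\nu(\dn_Ax)\le q$ for all
$x\in A$. For each lane that meets $A$, call its last element in $A$ a
\emph{top}. For $y\in A$, let $R(y)$ be the nonempty set of tops $t$ with
$y\preceq t$. Order the tops uniformly at random, and label $y$ with the earliest
member of $R(y)$.

If $y\prec y'$, then $R(y)\supseteq R(y')$, so the label of $y$ is not later than
that of $y'$. The label classes therefore form a tiling of $A$. The class of $t$
is contained in $\dn_At$, so it meets at most $q$ lanes.

If $y\prec y'$ are consecutive elements of $A$ on one lane, their labels differ
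with probability
\[
  1-\frac{|R(y')|}{|R(y)|}\le\ln\frac{|R(y)|}{|R(y')|}.
\]
Along a lane these bounds telescope to at most $\ln k$. Thus a lane meets at most
$\ell$ classes in expectation. For some order of the tops, the values of $\nu$ on
the classes add up to at most $\ell z$.

Scan the classes in order. Add each class to the current tile unless the sum of
the values of $\nu$ over the classes of that tile would exceed $q$, and in that
case start a new tile. Any two consecutive tiles have a combined sum above $q$.
So there are at most $2\ell z/q+1\le3\ell z/q$ tiles.
\end{proof}

Now fix a stable order of $Z$, where $\nu(Z)\le\beta q$. For an up-set $U$ of
$Z$, call a switch an \emph{exit} from $U$ if its earlier operator is in $U$ and
its later operator is not.

\begin{lemma}
\label{lem:exits}
For every $x\in Z$, the number of exits from $U=\up_Zx$, over all pairs of lanes,
is less than $\beta^2q^2$.
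\end{lemma}

\begin{proof}
Restrict the order to two lanes that meet $Z$, and let $t$ be the number of exits
in the restricted order. We claim that postponing $U$ lowers the number of
switches for this pair by at least $2t-4$.

If $t=0$, the restricted order does not change. Otherwise, let $u$ be its first
element in $U$ and $d$ its last element outside $U$. Then $u$ comes before $d$.
Since $U$ is an up-set, they lie on different lanes, say $u\in C$ and $d\in C'$.
Consider the block from $u$ to $d$. Its elements on $C$ are $\succeq u$ and so
lie in $U$. Its elements on $C'$ are $\preceq d$ and so lie outside $U$. All $t$
exits occur in the block, which therefore has exactly $2t-1$ switches.
Postponing $U$ leaves the parts before and after the block in place, and
rearranges the block so that it has one switch. At most two switches are created
at the ends of the block. This proves the claim.

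By stability, the sum of $2t-4$ over the $\binom{\nu(Z)}2$ pairs is at most $0$.
So the number of exits is at most $2\binom{\nu(Z)}2<\beta^2q^2$.
\end{proof}

\begin{lemma}
\label{lem:windows}
An antichain in $Z$ whose windows are pairwise disjoint has at most $2\beta^3$
members.
\end{lemma}

\begin{proof}
Let the members be $x_1,\dots,x_{m+1}$, with $m\ge1$ and windows ordered from left
to right. For $1\le i\le m$, let $\mathcal A_i$ be the set of lanes that meet
$\up_Zx_i\cap[1,\hi(x_i)]$, and let $\mathcal D_i$ be the set of lanes that meet
$\dn_Zx_{i+1}\cap[\lo(x_{i+1}),N]$. We have $\hi(x_i)<N$ and $\lo(x_{i+1})>1$,
and adding one position adds at most one lane. Hence
$|\mathcal A_i|=|\mathcal D_i|=q$.

Fix $h\le m$ and put $U=\up_Zx_h$. Consider a triple $(i,C,C')$ with
$h\le i\le m$, $C\in\mathcal A_h\cap\mathcal A_i$ and $C'\in\mathcal D_i$.
\begin{itemize}
\item The lane $C$ has an element $u\succeq x_i$ with position in
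  $[\pos(x_i),\hi(x_i)]$, and $u\in U$. For $i=h$ this is immediate. For $i>h$,
  the lane $C$ has an element of $U$ at a position at most $\hi(x_h)$, and this
  element precedes $u$ on $C$.
\item The lane $C'$ has an element $d\preceq x_{i+1}$ with position in
  $[\lo(x_{i+1}),\pos(x_{i+1})]$, and $d\notin U$. Otherwise we would have
  $x_h\preceq x_{i+1}$.
\end{itemize}
Since $u$ comes before $d$, the lanes $C$ and $C'$ differ. Between $u$ and $d$,
the elements of $C$ lie in $U$ and those of $C'$ do not. So there is an exit from
$U$ that goes from $C$ to $C'$ within $[\pos(x_i),\pos(x_{i+1})]$. These
intervals share at most one position for different $i$. Distinct triples
therefore give distinct exits, and Lemma~\ref{lem:exits} yields
\[
  q\sum_{i=h}^m|\mathcal A_h\cap\mathcal A_i|<\beta^2q^2 .
\]

Let $d_C$ be the number of indices $i$ with $C\in\mathcal A_i$. These numbers add
up to $mq$ over at most $\beta q$ lanes. Summing the last inequality over $h$ and
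using the Cauchy--Schwarz inequality,
\[
  m\beta^2q^2>q\sum_C\frac{d_C(d_C+1)}2
  \ge\frac q2\cdot\frac{(mq)^2}{\beta q}=\frac{m^2q^2}{2\beta}.
\]
Thus $m<2\beta^3$, and so $m+1\le2\beta^3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coarse}]
We first check that Step 5 gives a tiling. Let $x\prec y$ in $Z$. Since
$\dn_Zx\subseteq\dn_Zy$ and $\up_Zx\supseteq\up_Zy$, we have $\lo(x)\le\lo(y)$
and $\hi(x)\le\hi(y)$. If $\key(y)<\key(x)$, then
\[
  \lo(x)\le\lo(y)\le\key(y)<\key(x)\le\hi(x)\le\hi(y).
\]
Both keys would then lie in both windows, and each would be divisible by a higher
power of $2$ than the other. So $\key(x)\le\key(y)$. Also $\pos(x)<\pos(y)$, so
the split of each class by position respects $\prec$.

Next, both parts of the class of key $c$ are shallow. Every $x$ in this class has
$\lo(x)\le c\le\hi(x)$. The first part lies in $[1,c]$, where $\up_Zx$ meets at
most $q$ lanes. The second part lies in $[c,N]$, where $\dn_Zx$ meets at most $q$
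lanes. By Lemma~\ref{lem:shallow} with $z=\beta q$, each class is cut into at
most $6\ell\beta$ tiles.

Finally, let $S\subseteq Z$ be an antichain. For a finite family of intervals, the
least number of points that hit all of them equals the largest number of pairwise
disjoint members. By Lemma~\ref{lem:windows}, at most $2\beta^3$ integers hit all
windows of $S$. Consider a window that contains a given integer $e$ and whose key
is an odd multiple of $2^j$. The window contains no multiple of $2^{j+1}$, so it
lies strictly between two consecutive such multiples, and its key is their
midpoint. The key is thus determined by $e$ and $j$. There are at most $\Lambda$
values of $j$. So $S$ meets at most $2\beta^3\Lambda$ classes, and at most
$12\ell\Lambda\beta^4$ tiles.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:refine}}

\begin{lemma}
\label{lem:cuts}
If $q<\nu(X)\le\beta q$, then the parts $Y$ produced by Step 2 satisfy
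$\nu(Y)\ge q$ and $\sum_Y\nu(Y)\le2\beta q$.
\end{lemma}

\begin{proof}
Let $U$ be a cheap cut of $Y$, and let $x$ be a minimal element of $U$ that is
deep in $Y$. Then $U\supseteq\up_Yx$ and
$Y\setminus U\supseteq\dn_Yx\setminus\{x\}$. So both sides meet at least $q$
lanes. Moreover,
\[
  \nu(U)+\nu(Y\setminus U)=\nu(Y)+\flux(U,Y)\le\nu(Y)+q/2 .
\]
Hence a split never increases $\sum_Y(\nu(Y)-q/2)$, which starts below $\beta q$.
Since $\nu(Y)\ge q$ implies $\nu(Y)\le2(\nu(Y)-q/2)$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:refine}]
Let $Y$ be a part produced by Step 2. Along $\prec$, the value $\nu(\dn_Yx)$ does
not decrease and $\nu(\up_Yx)$ does not increase. So $Y\setminus Y^-$ and $Y^+$
are up-sets of $Y$, and $(Y^-,Y^0,Y^+)$ is a tiling. The sets $Y^-$ and $Y^+$ are
shallow. By Lemma~\ref{lem:shallow} with $z=\nu(Y)$ and by Lemma~\ref{lem:cuts},
they are cut into at most
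\[
  \sum_Y\frac{6\ell\,\nu(Y)}q\le12\ell\beta
\]
tiles in total.

Let $S$ be an antichain and $U=\up S$. Suppose that $x\in S\cap Y^0$. No
operator $y\prec x$ lies in $U$, because $S$ is an antichain. So $U\cap Y$ is an
up-set of $Y$ with the deep minimal element $x$. Since $Y$ has no cheap cut,
$\flux(U,Y)>q/2$. By~\eqref{eq:flux}, this happens for at most $2\flux(U,X)/q$
parts $Y$. In each of them, $S$ meets at most $12\ell\Lambda\beta^4$ tiles of
$Y^0$ by Theorem~\ref{thm:coarse}. Adding the two contributions proves the bound.
\end{proof}

\subsection{Time Complexity Analysis}
\label{sec:time}

The lanes are found by a maximum bipartite matching on the transitive closure
of $G$.

Step 2 makes fewer than $n$ splits per round. To find a cheap cut of $Y$, try
each deep operator $x$. For an up-set $U$ of $Y$,
\[
  \flux(U,Y)=\sum_{C}\Bigl(\mathbf 1[\max(C\cap Y)\in U]
  -\mathbf 1[\min(C\cap Y)\in U]\Bigr),
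\]
where $C$ ranges over the lanes that meet $Y$. This is a sum of vertex weights
over $U$. We minimize it over the up-sets that contain $x$ and avoid its
predecessors. This is a minimum-weight closure problem, which one minimum cut
computation solves~\cite{picard}.

Step 4 starts from any topological order and postpones a set $\up_Zx$ whenever
this decreases $\Psi$. Since $\Psi$ is an integer between $0$ and $nk$, it stops
after at most $nk$ moves.

In Step 6, the order of the tops is chosen one top at a time by the method of
conditional expectations. Let $y\prec y'$ be consecutive on a lane. If a top
already chosen lies in $R(y)$, then it is already determined whether the two
labels differ. Otherwise they differ with conditional probability
$1-|R(y')|/|R(y)|$. So the conditional expectations can be computed exactly.

Every step is deterministic, and the total time is polynomial in $n$ and $r$.

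\section{Proofs on the Evaluation}
\label{sec:lower}

\subsection{Proof of Theorem~\ref{thm:price}}

\begin{proof}
Some stream carries at least $\lceil k/p\rceil$ members of a largest antichain.
By Theorem~\ref{thm:schedule} the slowdown is at least $k/p$. Give duration $1$ to
$m=\min\{p,\lceil k/p\rceil\}$ of these operators, and $0$ to all others. Then
$T_H(w)=m$. Also $\OPT_p(w)=1$, since we can run their predecessors in zero time,
then the $m$ operators in parallel, and then the rest.

For the upper bound, every schedule satisfies
$T_H(w)\le\sum_xw(x)\le p\,\OPT_p(w)$. The schedule of Theorem~\ref{thm:main}
also satisfies $T_H(w)\le(\Gamma k/p)\,\CP(w)\le(\Gamma k/p)\,\OPT_p(w)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tree}}

\begin{proof}
The operators are the nodes of a complete ordered ternary tree with $k$ levels.
Put $u\prec v$ if every leaf of the subtree of $u$ lies strictly to the left of
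every leaf of the subtree of $v$. Two distinct nodes are incomparable exactly
when one is an ancestor of the other. So the maximal antichains are the
root-to-leaf paths, and the width is $k$.

Fix a $p$-stream schedule $H$. Let $v$ be an internal node whose children have
subtrees $B_1,B_2,B_3$, from left to right. We choose a child $c(v)$ by the first
case that applies.
\begin{itemize}
\item If $v\prec_Hu$ for some $u\in B_2$, then $v$ precedes all of $B_3$ in
  $\prec_H$. Choose the right child.
\item If $u\prec_Hv$ for some $u\in B_2$, then all of $B_1$ precedes $v$ in
  $\prec_H$. Choose the left child.
\item Otherwise $v$ is $\prec_H$-incomparable with all of $B_2$. Choose the middle
  child.
\end{itemize}
Call $v$ \emph{serial} in the first two cases and \emph{parallel} in the third.

Take a root-to-leaf path $P$, and let $g(P)$ be the number of internal nodes $v$
on $P$ at which $P$ continues to $c(v)$. The parallel nodes among these, together
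with the leaf, form an antichain of $\prec_H$. They lie on distinct streams, so
there are at most $p-1$ such parallel nodes. The serial nodes among them, together
with the leaf, form a chain of $\prec_H$. Let $w_P$ be $1$ on $P$ and $0$
elsewhere. Then $\CP(w_P)=1$ and
\[
  T_H(w_P)\ge g(P)-p+2 .
\]
The path that always follows $c$ has $g(P)=k-1$, which proves the first statement.

Now let $k=6p$, so that $\OPT_p(w_P)=6$ for every $P$. A uniformly random path has
$\mathbb E\,g(P)=(k-1)/3$. Hence the average of $T_H(w_P)$ over $P$ is at least
$p$ for every $H$. For any distribution on schedules, some fixed $P$ therefore has
$\mathbb E_H\,T_H(w_P)\ge p$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sync}}

\begin{proof}
For the upper bound, put $p=\lceil\Gamma k/\alpha\rceil$. If $p<k$, apply
Theorem~\ref{thm:main}. Otherwise apply Theorem~\ref{thm:schedule} to the single
tile $V$. In both cases the slowdown is at most $\alpha$, and there are at most
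$n(p-1)\le\Gamma nk/\alpha$ synchronizations.

For the lower bound we build a random graph, and show that any given schedule is
very unlikely to suit it.

\emph{Construction.}
Put $L=2\alpha$, $D=\lfloor k/(12\alpha^2)\rfloor$ and
$M=\lfloor n/(34k)\rfloor$. Then $D\ge1$. Also $2LD^2\le k^2/36\le n/(34k)$, so
$M\ge2LD^2$. For each pair $(i,y)$ with $0\le i\le L$ and $1\le y\le2DL$, create
a directed path, called a \emph{track}. It consists of $M$ consecutive
\emph{frames} $(i,y,s)$, for $1\le s\le M$. Each frame has $34$ consecutive
operators, with offsets $0,\dots,33$. There are $2DL(L+1)\le k$ tracks. So the
graph will have at most $n$ operators and width at most $k$.

For $1\le v\le D$, $1\le y\le DL$ and $1\le s\le M/2$, the frames
\[
  (i,\;y+iv,\;s+iv^2),\qquad i=0,\dots,L,
\]
all exist, and we call them a \emph{line} of slope $v$. The number of lines is
$F=D^2L\lfloor M/2\rfloor$, so $LF=\Theta(nk/\alpha^2)$.

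Independently for each line and each $i$, choose $e_i\in\{1,\dots,32\}$ uniformly.
Let $a_i,x_i,b_i$ be the operators with offsets $e_i-1,e_i,e_i+1$ in frame $i$ of
the line. Add the edges $a_i\to a_{i+1}$ and $b_i\to b_{i+1}$ for $0\le i<L$.
Each line now carries a ladder. The graph is acyclic, since every added edge
increases $i$.

\emph{The operators $x_0,\dots,x_L$ of a line form an antichain.}
Let the line have slope $v$, and give each frame $(i,y,s)$ the value
$s-2vy+v^2i$. This value is constant along the line. A track edge between two
frames raises it by $1$. An edge added for a line of slope $u$ raises it by
$(u-v)^2$. So a path between two frames of our line uses only track edges within
frames and edges of lines of slope $v$. Each frame lies on at most one line of
slope $v$, so these edges belong to our line. A path from $x_i$ can therefore
leave its frame only through $b_i$. In each later frame $j$ it enters at $b_j$,
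beyond $a_j$ and $x_j$. Hence it never reaches $x_j$.

\emph{A fixed schedule rarely suits the graph.}
The vertex set and the tracks do not depend on the random choices. Fix a partial
order $\prec_H$ on this vertex set that contains the order of each track. Say that
it \emph{suits} the graph if it contains $\prec$ and has slowdown at most
$\alpha$.

Suppose that it does, and consider one line. If $b_i\prec_Ha_{i+1}$, then for all
$j\le i<j'$,
\[
  x_j\prec b_j\preceq b_i\prec_Ha_{i+1}\preceq a_{j'}\prec x_{j'} .
\]
If this happened for $\alpha$ indices $i$, then $\alpha+1$ of the $x_j$ would form
a chain of $\prec_H$, contrary to Theorem~\ref{thm:schedule}. So at least
$\alpha$ of the $L=2\alpha$ indices satisfy
\begin{equation}
  \label{eq:exact}
  b_i\prec_Hb_{i+1}\quad\text{and}\quad b_i\not\prec_Ha_{i+1}.
\end{equation}

Reveal $e_0,e_1,\dots,e_L$ in order. Given $e_0,\dots,e_i$, the
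$\prec_H$-successors of $b_i$ in frame $i+1$ form a known final segment of that
frame. Condition~\eqref{eq:exact} requires this segment to start at offset
$e_{i+1}$ or $e_{i+1}+1$, which has conditional probability at most $1/16$. So
the probability that~\eqref{eq:exact} holds for at least $\alpha$ indices is at
most $\binom{2\alpha}{\alpha}16^{-\alpha}\le2^{-L}$. The lines are independent,
so $\prec_H$ suits the graph with probability at most $2^{-LF}$.

\emph{Counting schedules.}
Consider a schedule with at most $\sigma\le n^2$ synchronizations. Relays that
take part in no synchronization can be deleted. What remains is a digraph with at
most $n+2\sigma$ vertices and at most $n+3\sigma$ edges, counting the edges
between neighbors on a stream. Such schedules induce at most
$2^{O((n+\sigma)\log n)}$ orders on the operators. If
$n+\sigma\le c\,nk/(\alpha^2\log n)$ for a small enough absolute constant $c$,
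then $\sigma\le n^2$ and this number is less than $2^{LF}$. By the union bound,
some outcome of the random graph is suited by none of these orders.
\end{proof}

\end{document}
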